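# Who Did Not Report? Participation Privacy in Network Shuffling

Claude

*Autonomous unpublished manuscript*

## Abstract

A trusted shuffler tells the server how many users sent a report, but not which ones. Network shuffling replaces the shuffler with random walks on a graph, and its server also sees where the walks end. A user who abstains therefore leaves a deficit in her part of the graph. We ask how many rounds it takes to hide who she is.

We answer this for both reporting protocols of network shuffling. For a fixed local privacy parameter, our upper and lower bounds match up to constant factors on every regular graph. When all reports are delivered, the answer is governed by an effective resistance. When each user delivers a single report, it is governed by a local quantity, and even the fact that somebody abstained is hidden. On an $n$-cycle, where the walks need order $n^2\log n$ rounds to mix, the two protocols need $\Theta(n\log n)$ and $\Theta(\log^2 n)$ rounds. On a three-dimensional torus, both hide the abstainer among all $n$ users after $\Theta(\log^{2/3}n)$ rounds, long before any report can cross the network.

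## 1 Introduction

Taking part in a data collection can be as sensitive as the data. A user may have nothing to report because she has disabled a feature or declined a health survey. In the shuffle model of differential privacy (DP) [3, 5], the server receives only a multiset of reports, so the list of senders is not disclosed.

Liew, Takahashi, Takagi, Kato, Cao and Yoshikawa [8] proposed *network shuffling* to remove the trusted shuffler. Locally randomized reports follow independent random walks on a communication graph, and their last holders upload them. The analysis in [8] protects the contents of a report and assumes that every user produces one.

Now let one user produce none. The server knows how many reports each region of the graph should hold, and one region is short. Local randomization does not help, since it leaves these counts unchanged. One remedy is to wait until every walk has forgotten its origin. This takes $O(\alpha^{-1}\log n)$ rounds on a graph with spectral gap $\alpha$. Waiting may even seem necessary: how could two distant users be confused if their reports cannot reach a common node?

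They can be confused because one report can stand in for another. A neighbor's report fills the deficit, a third report fills the place of the second, and so on across the graph. We determine how effective these chains of substitutions are.

### 1.1 Our Contributions

Liew et al. define two protocols. In $\mathcal A_{all}$, each user uploads everything she holds. In $\mathcal A_{single}$, she uploads one report, or a dummy if she holds none. Table 1 shows how differently they protect an abstainer.

| Graph (lazy walk) | Waiting for mixing [8, 15] | $\mathcal A_{all}$ (ours) | $\mathcal A_{single}$ (ours) |
|---|---|---|---|
| Cycle | $O(n^2\log n)$ | $\Theta(n\log n)$ | $\Theta(\log^2 n)$ |
| Torus, $d=2$ | $O(n\log n)$ | $\Theta(\log^2 n)$ | $\Theta(\log n)$ |
| Torus, fixed $d\ge3$ | $O(n^{2/d}\log n)$ | $\Theta(\log^{2/d}n)$ | $\Theta(\log^{2/d}n)$ |
| Regular expander of fixed degree | $O(\log n)$ | $\Theta(\log\log n)$ | $\Theta(\log\log n)$ |
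| Any connected regular graph | $O(\alpha^{-1}\log n)$ | $O(\alpha^{-1/2}\log n)$ | $O(\log^2 n)$ |

*Table 1: Rounds needed to hide the abstainer, for the worst $\varepsilon_0$-DP local randomizer. Here $\varepsilon_0\ge1$ is constant, $\varepsilon$ is a small constant, and $\delta=n^{-2}$.*

Our results are the following.

- For $\mathcal A_{all}$ on any graph, we bound the privacy loss from both sides by an effective resistance plus a local term. The bounds differ by a logarithmic factor in the local term only (Theorem 5.3).
- For symmetric walks, which include those on regular graphs, we determine the number of rounds that $\mathcal A_{all}$ needs up to a constant factor (Theorem 5.4).
- For symmetric walks, we determine the privacy loss of $\mathcal A_{single}$ up to a constant factor. Discarding colliding reports removes the dependence on resistance, which can save exponentially many rounds (Theorem 5.5).

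## 2 Preliminaries and Notations

**Terminology.** The set of users is $V$, with $|V|=n$. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $e_y$ for the indicator vector of $y$ and $\operatorname{osc}h=\max h-\min h$. The pseudoinverse of $\Sigma$ is $\Sigma^+$. Logarithms are natural.

### 2.1 Differential Privacy

Distributions $Q,Q'$ are *$(\varepsilon,\delta)$-indistinguishable* if $Q(E)\le e^\varepsilon Q'(E)+\delta$ for every event $E$, and likewise with $Q,Q'$ exchanged.

User $i$ holds data $x_i$. Her report $\mathcal A_{ldp}(x_i)$ has distribution $\omega_i$. The randomizer is $\varepsilon_0$-DP, so
$$\frac{d\omega_i}{d\omega_j}\le K:=e^{\varepsilon_0}\qquad\text{for all }i,j.$$
Throughout, we assume
$$\delta\le n^{-2},\qquad \ell:=\lceil\log(24n/\delta)\rceil,\qquad \sqrt{\ell/n}\le\varepsilon\le1. \tag{1}$$
Thus $\log(1/\delta)\le\ell\le C\log(1/\delta)$ and $4\le \ell\le n$. The floor $\sqrt{\ell/n}$ is the order of the guarantee of a trusted shuffler for constant $\varepsilon_0$ [5].

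### 2.2 Related Techniques

Wu, Ohrimenko and Wirth [15] sharpened the analysis of [8], matching the shuffle model once the walks have mixed. Guerraoui et al. [6] study how well gossip hides the source of a message from curious nodes. As far as we know, detection of an abstainer in network shuffling has not been studied.

The closest mathematical work concerns perturbed lattices, in which every point of $\mathbb Z^d$ is displaced independently. Holroyd and Soo [7] used linear statistics to show that a deleted point is detectable for $d\le2$, under moment assumptions. Peres and Sly [11] showed that for $d\ge3$ and large Gaussian displacements, the laws with and without the point are mutually absolutely continuous. The idea of shifting points along a random path is theirs. Their proof uses random paths with exponential intersection tails, which are not available on general graphs. We use signed chains built from electrical flows, and obtain tight $(\varepsilon,\delta)$ guarantees.

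The vector of report counts has a Poisson multinomial distribution. The central limit theorem of [4] needs covariance eigenvalues that are polynomially large in the dimension. On a regular graph our dimension is $n$ and all eigenvalues are at most one, so it does not apply. Privacy from deliberately added Gaussian noise that cancels along edges is analyzed in [14]. In our setting the counts receive no added noise.

## 3 Shuffling with an Absent Report

We keep the threat model of [8] and add abstention.

**The server.** It knows the graph and all the data $x_i$. It sees the final uploads and who made them. It does not observe earlier traffic, and users do not collude with it.

**Abstention.** An abstaining user creates no report. She still relays the reports of others and takes part in the final upload.

Let $Q_u$ be the distribution of the server's view when $u$ alone abstains. Let $Q$ be its distribution when nobody does.

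**Definition 3.1 (Participation privacy).** A protocol is *$(\varepsilon,\delta)$-participation private* if, for every dataset and all $u,v\in V$, the distributions $Q_u$ and $Q_v$ are $(\varepsilon,\delta)$-indistinguishable.

## 4 Protocols of Network Shuffling

### 4.1 Random Walks on Graphs

Reports move independently for $t$ rounds according to an ergodic transition matrix $P$. We allow the simple or lazy walk on any connected graph, and any symmetric $P$. Write
$$p_i=P^t(i,\cdot),\qquad \lambda=\sum_i p_i .$$
For symmetric $P$ we have $\lambda\equiv1$. For the simple or lazy walk, stationarity of the degrees gives $\lambda(y)\ge \deg(y)/\max_x\deg(x)\ge1/n$.

When everybody reports, the counts have covariance matrix
$$\Sigma=\sum_i\Sigma_i,\qquad \Sigma_i=\operatorname{diag}(p_i)-p_ip_i^{\top}.$$
Note that $h\cdot\Sigma_ih=\operatorname{Var}_{p_i}(h)$. The matrix $\Sigma$ is the Laplacian of the network with conductances $\sum_ip_i(y)p_i(z)$. Define
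$$R=\max_{u,v}\ \sup_{h\cdot\Sigma h\le1}\big((p_u-p_v)\cdot h\big)^2,\qquad \eta=\max_{i,y}\frac{p_i(y)}{\lambda(y)} .$$
If $R<\infty$, the kernel of $\Sigma$ consists of the constants, and $R=\max_{u,v}(p_u-p_v)\cdot\Sigma^+(p_u-p_v)$. So $R$ is the largest effective resistance between two position distributions. The parameter $\eta$ is the largest share of one sender in the expected load of a node.

For symmetric $P$, define also
$$\Delta_u(t)=\sum_yP^t(u,y)^2-\frac1n,\qquad D(t)=\max_u\sum_{k\ge1}\Delta_u(kt),$$
$$\Phi(t)=\max_u\ \max\Big\{p_u\cdot\theta:\ \theta\in[0,1]^V,\ \|\theta\|_2^2\le\ell\Big\}.$$
The quantity $\Delta_u(t)=P^{2t}(u,u)-1/n$ is the finite-time error term of [8]. The norm in $\Phi$ is familiar from tail bounds for Rademacher sums [9]. By Cauchy–Schwarz,
$$\Phi(t)\le\sqrt{\ell\,\big(1/n+\max_u\Delta_u(t)\big)}. \tag{2}$$

### 4.2 Reporting Protocols

Let $N_y$ be the number of reports that user $y$ holds after round $t$.

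**"All" protocol.** User $y$ uploads the multiset of these reports.

**"Single" protocol.** User $y$ uploads one of them, chosen uniformly. If $N_y=0$, she uploads a dummy $\mathcal A_{ldp}(0)$.

## 5 Privacy Analysis

We first give two tools, one for each direction of the bounds. We then state and interpret the privacy theorems. The longer proofs are in Section 6.

### 5.1 Preparations

Let $Z_j\sim\nu_j$, $j\in B$, be independent random points of a measurable space, with $|B|\le n$. Let $\nu_0,\nu_*$ be two further distributions on that space. For a function $F$ from multisets to $[0,1]$ and a signed measure $\nu$, define the random variable
$$F[\nu]=\int F\big(\{Z_j\}_{j\in B}+\{z\}\big)\,\nu(dz).$$

**Lemma 5.1 (Substitution).** Suppose that for every $S\subseteq B$ with $|S|<\ell$ and every $i\in B\cup\{0\}$ there are functions $g_j$, $j\in B\setminus S$, such that
$$\int g_j\,d\nu_j=0,\qquad \sum_j g_j\nu_j=\nu_i-\nu_*,\qquad |g_j|\le b,\qquad \sum_j\int g_j^2\,d\nu_j\le\sigma^2. \tag{3}$$
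If $a:=\sigma\sqrt\ell+b\ell\le c$, then for every $F$,
$$\big|\mathbb EF[\nu_0]-\mathbb EF[\nu_*]\big|\le Ca\,\mathbb EF[\nu_*]+ne^{-\ell}.$$

We call a family satisfying (3) a *flow*. The lemma is proved in Section 6.1.

**Lemma 5.2 (Tests).** Let $Q_u,Q_v$ be $(\varepsilon,\delta)$-indistinguishable. If a statistic $Z\ge0$ satisfies $\mathbb E_{Q_u}Z^2\le\delta^{-1/2}(\mathbb E_{Q_u}Z)^2<\infty$, then $\mathbb E_{Q_u}Z\le(1+8\varepsilon)\,\mathbb E_{Q_v}Z$.

*Proof.* The positive part of $Q_u-e^\varepsilon Q_v$ has mass at most $\delta$ and is dominated by $Q_u$. By Cauchy–Schwarz,
$$\mathbb E_{Q_u}Z\le e^\varepsilon\mathbb E_{Q_v}Z+\delta^{1/4}\,\mathbb E_{Q_u}Z.$$
By (1), $\delta^{1/4}\le\varepsilon/2$, and $e^\varepsilon/(1-\varepsilon/2)\le1+8\varepsilon$. ∎

### 5.2 $\mathcal A_{all}$ on General Graphs

**Theorem 5.3 ("All" protocol, any graph).**

(a) If $\sqrt{K\ell(R+1/n)}+K\ell\eta\le c\varepsilon$, then $\mathcal A_{all}$ is $(\varepsilon,\delta)$-participation private.

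(b) If $\mathcal A_{all}$ is $(\varepsilon,\delta)$-participation private, whatever the randomizer, then $\sqrt{\ell R}+\eta\le C\varepsilon$.

**Proof sketch.** For (a), the electrical current from $p_i$ to $p_v$ provides a flow. We show that it remains small after any $\ell+1$ senders are deleted. For (b), we turn a potential of small energy into a multiplicative test on the counts. See Sections 6.2 and 6.3.

**Interpretations.** Part (a) does not ask that $p_u$ and $p_v$ be close, and their supports may be disjoint. It asks that the other reports connect them well.

### 5.3 $\mathcal A_{all}$ with Symmetric Walks

**Theorem 5.4 ("All" protocol, symmetric walk).** Let $P$ be symmetric and $\varepsilon\ge C\sqrt{K\ell/n}$. Put
$$t^*=\min\{t\ge1:\ D(t)\le\varepsilon^2/\ell\}.$$
Then $\mathcal A_{all}$ is $(\varepsilon,\delta)$-participation private for every $t\ge CKt^*$, and for no $t<ct^*$.

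*Proof.* Here $\Sigma=I-P^{2t}$, so
$$R(t)=\max_{u,v}\sum_{k\ge1}\|P^{kt}(e_u-e_v)\|_2^2 .$$
Also $\Delta_u(s)=\|P^s(e_u-\mathbf 1/n)\|_2^2$. Averaging over $v$ and the triangle inequality give $D(t)\le R(t)\le4D(t)$. Since $\Delta_u$ is nonincreasing, $D(jt)\le D(t)/j$ for integers $j\ge1$. By Cauchy–Schwarz,
$$\eta(2t)=\max_{i,y}P^{2t}(i,y)\le 1/n+D(t).$$

At time $2jt^*$ we thus have $R\le2\varepsilon^2/(j\ell)$ and $\eta\le1/n+\varepsilon^2/(j\ell)$. Theorem 5.3(a) applies with $j=\lceil CK\rceil$. The view at any later time is a post-processing of this view.

Conversely, privacy at time $t$ gives $D(t)\le C\varepsilon^2/\ell$ by Theorem 5.3(b). Hence $t^*\le\lceil C\rceil t$. ∎

**Interpretations.** The bounds of [8] on the contents of a report involve the single term $\Delta_u(t)$. Participation depends on the whole series $\sum_k\Delta_u(kt)$. The reason is that $\mathcal A_{all}$ conserves reports. The count in a region fluctuates only through its boundary, so the server can look for the deficit at every spatial scale.

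### 5.4 $\mathcal A_{single}$

**Theorem 5.5 ("Single" protocol, symmetric walk).** Let $P$ be symmetric.

(a) If $K\Phi(t)\le c\varepsilon$, then $\mathcal A_{single}$ is $(\varepsilon,\delta)$-participation private. Moreover, every $Q_u$ is $(\varepsilon,\delta)$-indistinguishable from $Q$. Both statements hold even if the server can recognize dummies.

(b) If $\mathcal A_{single}$ is $(\varepsilon,\delta)$-participation private when run with binary randomized response and $\varepsilon_0\ge1$, then $\Phi(t)\le C\varepsilon$.

**Proof sketch.** We fix the positions of about half of the reports. Each remaining report then has a constant chance of being discarded in a collision. A chain of substitutions can end at any discarded report, so it no longer has to cross the graph. The lower bound tests for an excess of dummies near the abstainer. See Sections 6.4 and 6.5.

**Interpretations.** Indistinguishability from $Q$ is impossible for $\mathcal A_{all}$, and also for a trusted shuffler without dummies, since both reveal the number of reports.

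### 5.5 Examples

We now derive Table 1, where $\ell=\Theta(\log n)$.

**Regular graphs.** For the lazy walk on a connected regular graph, Oliveira and Peres [10, Theorems 1 and 2 and Equation (1)] give
$$\sum_{s\ge0}\big(P^s(u,u)-\tfrac1n\big)\le20\sqrt{1+1/\alpha},\qquad P^s(u,u)-\tfrac1n\le\frac{10}{\sqrt{s+1}} .$$
The first bound gives $D(t)\le D(1)/t\le C\alpha^{-1/2}/t$. The second, with (2), gives $\Phi(t)^2\le C\ell(1/n+t^{-1/2})$. This proves the last row.

**Tori.** On the torus of side $m=n^{1/d}$, standard heat kernel estimates give $\Delta_u(s)=\Theta(s^{-d/2})$ for $1\le s\le m^2$, with exponential decay on the time scale $m^2$ afterwards. For $t\le m^2$, summation yields
$$D(t)=\begin{cases}\Theta(n/t),&d=1,\\ \Theta\big(t^{-1}\log(2n/t)\big),&d=2,\\ \Theta(t^{-d/2}),&d\ge3.\end{cases}$$
For $\mathcal A_{single}$, the upper bounds follow from (2). If $p_u(Y)\ge1/2$, then taking $\theta$ constant on $Y$ shows that
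$$\Phi\ge\tfrac12\min\{1,\sqrt{\ell/|Y|}\}. \tag{4}$$
Such a set exists with $|Y|=O(t^{d/2})$, which gives the lower bounds.

**Expanders.** Both $D(t)$ and $\Delta_u(t)$ decay exponentially. If the degree is $k$, then $p_u$ is supported on at most $(k+1)^t$ nodes. This gives $D(t)\ge(k+1)^{-t}-1/n$, and it bounds $\Phi$ from below through (4).

## 6 Detailed Privacy Analysis

### 6.1 Proof of Lemma 5.1

**Expansion into chains.** A *chain* is a sequence $\mathbf i=(i_1,\dots,i_k)$ of distinct elements of $B$, with $0\le k\le\ell$. Put $i_0=0$. For $k<\ell$, let $(g_j^{\mathbf i})$ be a flow for $S=\{i_1,\dots,i_k\}$ and $i=i_k$. Define weights by
$$W_\emptyset=1,\qquad W_{\mathbf ij}=W_{\mathbf i}\,g_j^{\mathbf i}(Z_j).$$
Let $\Psi_k$ be the sum of $W_{\mathbf i}$ over chains of length $k$. Let $\Psi_{k,j}$ be the sum over those that end in $j$.

If $j$ is not in $\mathbf i$, then $W_{\mathbf i}$ does not depend on $Z_j$. Exchanging $Z_j$ with an added independent point of law $\nu_j$ leaves the multiset unchanged. Hence
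$$\mathbb E\big[W_{\mathbf i}F[g_j^{\mathbf i}\nu_j]\big]=\mathbb E\big[W_{\mathbf ij}F[\nu_j]\big].$$
Summing over $j$ and using (3),
$$\mathbb E\big[W_{\mathbf i}F[\nu_{i_k}-\nu_*]\big]=\sum_j\mathbb E\big[W_{\mathbf ij}F[\nu_*]\big]+\sum_j\mathbb E\big[W_{\mathbf ij}F[\nu_j-\nu_*]\big].$$
Iterating from the empty chain gives the exact identity
$$\mathbb EF[\nu_0]-\mathbb EF[\nu_*]=\sum_{k=1}^{\ell}\mathbb E\big[\Psi_kF[\nu_*]\big]+\sum_{j\in B}\mathbb E\big[\Psi_{\ell,j}F[\nu_j-\nu_*]\big]. \tag{5}$$

**Moments.** We claim that for real $r\ge2$,
$$\|\Psi_k\|_r,\ \|\Psi_{k,j}\|_r\le\big(C(\sigma\sqrt{rk}+brk)\big)^k. \tag{6}$$
We use Rosenthal's inequality in the following form [12, Theorem 4.1]. For independent centered $Y_j$ and $r\ge2$,
$$\Big\|\sum_jY_j\Big\|_r\le C\sqrt r\Big(\sum_j\mathbb EY_j^2\Big)^{1/2}+Cr\Big(\sum_j\mathbb E|Y_j|^r\Big)^{1/r}.$$

We decouple by a random partition, a standard device [2]. Give each $j\in B$ an independent uniform color $\chi_j\in\{1,\dots,2k\}$. Set $U_{\mathbf i}=1$ for chains of length $k$. For a chain of length $m<k$, set
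$$U_{\mathbf i}=\sum_{j\notin\mathbf i}2k\,\mathbf 1\{\chi_j=m+1\}\,g_j^{\mathbf i}(Z_j)\,U_{\mathbf ij}. \tag{7}$$
The indices in a chain are distinct, so averaging $U_\emptyset$ over the colors gives $\Psi_k$. Therefore $\|\Psi_k\|_r\le\|U_\emptyset\|_r$.

In (7), condition on which indices have each of the colors $m+2,\dots,k$, and on their points. This fixes every $U_{\mathbf ij}$, and the revealed indices contribute zero. The other summands are independent and centered. Each unrevealed index has color $m+1$ with probability at most $1/k$.

Apply Rosenthal's inequality conditionally, and then take the $L^r$ norm over the conditioning. Using Minkowski's inequality in $L^{r/2}$ for the variance term, we get
$$\|U_{\mathbf i}\|_r\le C\Big(2\sigma\sqrt{rk}+r\big(4k\sigma^2(2kb)^{r-2}\big)^{1/r}\Big)\max_j\|U_{\mathbf ij}\|_r .$$
The second term in the bracket equals
$$r^{1/r}(2\sigma\sqrt{rk})^{2/r}(2brk)^{1-2/r}\le4(\sigma\sqrt{rk}+brk).$$
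Induction proves (6) for $\Psi_k$. For $\Psi_{k,j}$, replace all functions in the last step, other than the $j$-th, by zero. The moment argument used only centering and the two size bounds, so it still applies.

**Summation.** Take $r=2\ell/k$ in (6). Then $\|\Psi_k\|_r\le(A/e)^k$ with $A=Ca$, and we may assume $A\le1/2$. Hence
$$\mathbb E\big(|\Psi_k|-A^k\big)_+\le A^{k(1-r)}\,\mathbb E|\Psi_k|^r\le A^ke^{-2\ell}.$$
Since $0\le F[\nu_*]\le1$, the first sum in (5) is at most $2A\,\mathbb EF[\nu_*]+e^{-2\ell}$ in absolute value. Since $|F[\nu_j-\nu_*]|\le1$, the second is at most $n(2e)^{-\ell}$. The two additive errors total at most $ne^{-\ell}$. ∎

### 6.2 Proof of Theorem 5.3(a)

Put $\beta=R+\eta$. We first show that deleting a few senders does little harm.

**Lemma 6.1.** Let $S\subseteq V$ with $|S|\le1/(4\beta)$, and let $\Sigma^{(S)}=\sum_{j\notin S}\Sigma_j$. For all $i,v$ there is a vector $f$ with
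$$\Sigma^{(S)}f=p_i-p_v,\qquad \operatorname{osc}f\le4\beta,\qquad f\cdot\Sigma^{(S)}f\le2R .$$

*Proof.* For a node $x$, let $\bar p_x=\sum_j\frac{p_j(x)}{\lambda(x)}p_j$. This is a mixture of the $p_j$, and $\Sigma e_x=\lambda(x)(e_x-\bar p_x)$. Fix nodes $y,z$ and put
$$\psi=\Sigma^+(\bar p_y-\bar p_z),\qquad \varphi=\frac{e_y}{\lambda(y)}-\frac{e_z}{\lambda(z)}+\psi .$$
Then $\Sigma\varphi=e_y-e_z$. Consequently, for every zero-sum vector $w$,
$$(\Sigma^+w)(y)-(\Sigma^+w)(z)=\varphi\cdot w. \tag{8}$$

The vector $\bar p_y-\bar p_z$ is a mixture of differences of position distributions. By Cauchy–Schwarz for the form $\Sigma^+$, we have $(p_i-p_j)\cdot\psi\le R$. So for all $i,j$,
$$(p_i-p_j)\cdot\varphi\le R+2\eta\le2\beta. \tag{9}$$
By (8), this gives $\operatorname{osc}\Sigma^+(p_i-p_j)\le2\beta$.

The equation $\Sigma\varphi=e_y-e_z$ at a node $x$ reads $\psi(x)=\bar p_x\cdot\varphi$. Hence (9) also gives $\operatorname{osc}\psi\le2\beta$. For any $h$ and $j$ it follows that
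$$\varphi\cdot\Sigma_jh=\operatorname{Cov}_{p_j}(\varphi,h)\le\tfrac14\operatorname{osc}\psi\,\operatorname{osc}h+\eta\operatorname{osc}h\le2\beta\operatorname{osc}h.$$
Here the two point masses in $\varphi$ contribute at most $\eta(\max h-p_j\cdot h)$ and $\eta(p_j\cdot h-\min h)$.

By (8), the operator $H=\Sigma^+\sum_{j\in S}\Sigma_j$ has norm at most $1/2$ on zero-sum vectors, measured by $\operatorname{osc}$. Thus
$$f=(I-H)^{-1}\Sigma^+(p_i-p_v)$$
satisfies the first two claims. The eigenvalues of $H$ are at most $1/2$, so $\Sigma\preceq2\Sigma^{(S)}$. Therefore
$$f\cdot\Sigma^{(S)}f=(p_i-p_v)\cdot f\le\sqrt{2R\,f\cdot\Sigma^{(S)}f},$$
which is the third claim. ∎

Fix $u\ne v$. Represent a report by its final position and its value, with law $\nu_j=p_j\otimes\omega_j$. The server's view is the multiset of these points. Take $B=V\setminus\{u,v\}$, $\nu_0=\nu_u$ and $\nu_*=\nu_v$. Then $\mathbb EF[\nu_0]=\mathbb E_{Q_v}F$ and $\mathbb EF[\nu_*]=\mathbb E_{Q_u}F$.

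Let $S$ consist of $u$, $v$ and fewer than $\ell$ other users. Our hypothesis makes $\ell\beta$ small, so $|S|\le1/(4\beta)$. In particular, $\lambda_S:=\sum_{j\notin S}p_j\ge\lambda/2$. Given $i$, take $f$ from Lemma 6.1 and define, for $j\notin S$,
$$g_j(y,s)=\big(f(y)-p_j\cdot f\big)\frac{d\omega_v}{d\omega_j}(s)+\frac{p_i(y)}{\lambda_S(y)}\,\frac{d(\omega_i-\omega_v)}{d\omega_j}(s).$$
Both terms are centered under $\nu_j$, and
$$\sum_{j\notin S}g_j\nu_j=(p_i-p_v)\otimes\omega_v+p_i\otimes(\omega_i-\omega_v)=\nu_i-\nu_v .$$
With $\kappa_i=\sum_yp_i(y)^2/\lambda(y)$, the density bound $K$ gives
$$|g_j|\le6K\beta,\qquad \sum_{j\notin S}\int g_j^2\,d\nu_j\le4KR+8K\kappa_i .$$

To bound $\kappa_i$, use $h=p_i/\lambda$ in the definition of $R$. We have $h\cdot\Sigma h\le\kappa_i$ and $p_i\cdot h=\kappa_i$, while $p_j\cdot h$ has average $1/n$ over $j$. So $\kappa_i-1/n\le\sqrt{R\kappa_i}$, which implies $\kappa_i\le R+2/n$.

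Since $K\ell R\le1$, Lemma 5.1 applies with
$$a\le C\big(\sqrt{K\ell(R+1/n)}+K\ell\eta\big).$$
For small $c$ it gives $\mathbb E_{Q_v}F\le e^\varepsilon\mathbb E_{Q_u}F+\delta$. The pair $u,v$ was arbitrary. ∎

### 6.3 Proof of Theorem 5.3(b)

**The resistance.** Let $h\cdot\Sigma h\le1$. Shift $h$ so that $0$ is a median under $\lambda/n$, and let $g$ be its positive or negative part. Then $\sum_i\operatorname{Var}_{p_i}(g)\le1$ and $\sum_ip_i(g=0)\ge n/2$. Since $\operatorname{Var}_{p_i}(g)\ge p_i(g=0)(p_i\cdot g)^2$, a user $u$ minimizing $p_u\cdot g$ has $p_u\cdot g\le\sqrt{2/n}$.

Put $\gamma=\sqrt{2/\log(1/\delta)}$ and $Z=\prod_y(\gamma+g(y))^{N_y}$. By independence,
$$\mathbb E_{Q_u}Z=\prod_{i\ne u}(\gamma+p_i\cdot g),\qquad \frac{\mathbb E_{Q_u}Z^2}{(\mathbb E_{Q_u}Z)^2}\le\prod_i\Big(1+\frac{\operatorname{Var}_{p_i}(g)}{\gamma^2}\Big)\le\delta^{-1/2}.$$
Lemma 5.2 gives $\gamma+p_v\cdot g\le(1+8\varepsilon)(\gamma+p_u\cdot g)$ for every $v$. So the numbers $p_v\cdot g$ lie in an interval of length
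$$8\varepsilon\big(\gamma+\sqrt{2/n}\big)\le C\varepsilon/\sqrt\ell .$$
Applying this to both parts of $h$ proves $\sqrt{\ell R}\le C\varepsilon$.

**The local term.** We may assume $\eta>1/n$. Choose $u,y$ with $p_u(y)=\eta\lambda(y)$, and choose $v$ with $p_v(y)\le\lambda(y)/n$.

If $\lambda(y)\ge1$, taking $h=e_y$ in the definition of $R$ gives $\eta-1/n\le\sqrt{R/\lambda(y)}\le C\varepsilon$.

If $\lambda(y)<1$, then $p_j(y)\le1/2$ for $j\ne u$. The event $E=\{N_y\ge1\}$ satisfies
$$Q_v(E)-Q_u(E)=\big(p_u(y)-p_v(y)\big)\prod_{j\ne u,v}\big(1-p_j(y)\big)\ge\tfrac14(\eta-1/n)\lambda(y).$$
Privacy bounds the left side by $2\varepsilon\lambda(y)+\delta$. Since $\lambda(y)\ge1/n$, we obtain $\eta\le8\varepsilon+5/n\le C\varepsilon$. ∎

### 6.4 Proof of Theorem 5.5(a)

Give every report an independent uniform *priority* in $[0,1]$. Report $i$ is then a point $Z_i\sim p_i\otimes\mathrm{Unif}\otimes\omega_i$. The *augmented view* records, at each node, the priority and value of the report with highest priority, or that the node is empty. The view of $\mathcal A_{single}$ is a post-processing of it.

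Let $M_E$ be the augmented view when the users in $E$ abstain. Write $M\vee z$ for the result of adding a point $z$ to a view $M$. Below, $F$ is any function from augmented views to $[0,1]$, and $\delta'=3ne^{-\ell}$.

**Step 1: flat parts.** Let $q_i(y)=p_i(y)\mathbf 1\{p_i(y)\le\Phi/\ell\}$. Any $\ell$ entries of $p_i$ sum to at most $\Phi$. So fewer than $\ell$ entries exceed $\Phi/\ell$, and their total is at most $\Phi$. We have
$$\sum_yq_i(y)\ge1-\Phi,\qquad \sum_iq_i(y)\ge1-\Phi,\qquad \|q_i\|_2^2\le\Phi^2/\ell. \tag{10}$$
The second bound follows from the first by symmetry of $P^t$. If the third failed, $\theta=\sqrt\ell\,q_i/\|q_i\|_2$ would lie in $[0,1]^V$ and give $p_i\cdot\theta>\Phi$.

Call report $i$ *flat* if it ends in the support of $q_i$. Given this event, its position has law $\hat q_i=q_i/\|q_i\|_1\le2q_i$.

**Step 2: adding a flat report.** Let $|E|\le2$, and let $\hat Z_i\sim\hat q_i\otimes\mathrm{Unif}\otimes\omega_i$ be independent of $M_E$. We claim that
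$$\big|\mathbb EF(M_E\vee\hat Z_i)-\mathbb EF(M_E)\big|\le CK\Phi\,\mathbb EF(M_E)+\delta'. \tag{11}$$

Label each flat report from $V\setminus E$ a *shield* or a *carrier* by a fair coin. Let $B$ be the set of carriers. Let $A$ be the set of nodes that hold a shield of priority above $1/2$. With probability at least $1-2ne^{-\ell}$,
$$\sum_{j\in B}\hat q_j(y)\ge\tfrac18\ \text{ for all }y,\qquad \hat q_j(A)\ge\tfrac1{10}\ \text{ for all }j. \tag{12}$$

For the first statement, the sum has mean $\frac12\sum_{j\notin E}q_j(y)\ge1/4$, and its terms are independent and at most $2\Phi/\ell$. By Chernoff's bound, it falls below $1/8$ with probability at most $e^{-\ell/(64\Phi)}\le e^{-\ell}$.

For the second, every $Y\subseteq V$ satisfies
$$\Pr[Y\cap A=\emptyset]=\prod_{j\notin E}\big(1-q_j(Y)/4\big)\le e^{-|Y|/8}.$$
Expanding the exponential as in [13], the moment generating function of $\sum_y\hat q_j(y)\mathbf 1\{y\notin A\}$ at positive arguments is at most its value for independent indicators of mean $e^{-1/8}<0.89$. By Hoeffding's bound and (10), this sum exceeds $0.9$ with probability at most $e^{-c\ell/\Phi^2}\le e^{-\ell}$.

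Now condition on the labels and on all reports other than the carriers, and assume (12). The carriers are independent, with laws $\hat q_j\otimes\mathrm{Unif}\otimes\omega_j$. A point with position in $A$ and priority at most $1/2$ never affects the view. Identify all such points with a single point $\partial$, and call the other points *live*.

Let $\nu_j$, $j\in B$, and $\nu_0$ be the resulting laws of the carriers and of $\hat Z_i$. Let $\nu_*$ be the point mass at $\partial$. By (12), $\nu_j(\partial)\ge1/20$.

We construct the flows. Fix $S\subseteq B$ with $|S|<\ell$, and let $\Lambda$ be the restriction of $\sum_{j\in B\setminus S}\nu_j$ to live points. For $m\in B\cup\{0\}$, let $\rho_m=d\nu_m/d\Lambda$ on live points. At every node,
$$\sum_{j\in B\setminus S}\hat q_j(y)\ge\tfrac18-2\Phi\ge\tfrac1{16}.$$
So at position $y$ we have $\rho_m\le16K\hat q_m(y)$, where $\hat q_0:=\hat q_i$. By (10),
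$$\|\rho_m\|_\infty\le CK\Phi/\ell,\qquad \int\rho_m^2\,d\Lambda=\int_{\rm live}\rho_m\,d\nu_m\le CK\Phi^2/\ell .$$

On functions that vanish at $\partial$, define
$$Hf=\sum_{j\in B\setminus S}\Big(\int f\,d\nu_j\Big)\rho_j .$$
These $\rho_j$ sum to one, and each $\nu_j$ has live mass at most $19/20$. So $H$ has norm at most $19/20$ in $L^\infty$. The same holds in $L^2(\Lambda)$, because
$$\int(Hf)^2d\Lambda\le\sum_j\Big(\int f\,d\nu_j\Big)^2\nu_j(\mathrm{live})\le\Big(\frac{19}{20}\Big)^2\int f^2d\Lambda .$$

Put $f=(I-H)^{-1}\rho_m$ and $g_j=f-\int f\,d\nu_j$. On live points, $\sum_jg_j\nu_j=(f-Hf)\Lambda=\nu_m$. Its total mass is zero, so $\sum_jg_j\nu_j=\nu_m-\nu_*$.

Thus (3) holds with $b=CK\Phi/\ell$ and $\sigma^2=CK\Phi^2/\ell$, which gives $a\le CK\Phi$. Applying Lemma 5.1 and removing the conditioning proves (11).

**Step 3: adding a report at a prescribed node.** Fix $u,y$ and write $M=M_{\{u\}}$. Let $z$ be an independent point with position $y$, uniform priority, and value drawn from $\omega_u$. We claim that
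$$\mathbb EF(M\vee z)\le33K\,\mathbb EF(M)+17\delta'. \tag{13}$$

Define $F_z(M)=F(M\vee z)\mathbf 1\{z\text{ is on top at }y\}$. Then $F(M\vee z)\le F(M)+F_z(M)$. By the Chernoff bound in Step 2, we have $\sum_{j\ne u}q_j(y)\mathbf 1\{j\text{ flat}\}\ge1/16$ except with probability $e^{-\ell}$. Therefore
$$\mathbb EF_z(M)\le16\sum_{j\ne u}q_j(y)\,\mathbb E\big[F_z(M)\mathbf 1\{j\text{ flat}\}\big]+e^{-\ell}.$$
Apply (11) to $F_z$, for each fixed $z$, with $E=\{u,j\}$ and $i=j$. Since $\sum_jq_j(y)\le1$, this gives
$$\mathbb EF_z(M)\le32\sum_{j\ne u}q_j(y)\,\mathbb EF_z(M_{\{u,j\}})+17\delta'.$$
The law of $z$, multiplied by $q_j(y)$, is at most $K$ times the law of $Z_j$ restricted to position $y$. Hence
$$q_j(y)\,\mathbb EF_z(M_{\{u,j\}})\le K\,\mathbb E\big[F(M)\mathbf 1\{Z_j\text{ is on top at }y\}\big].$$
The events on the right are disjoint, so summing over $j$ proves (13).

**Step 4: combining the bounds.** Report $u$ is flat with probability at least $1-\Phi$. Use (11) when it is flat. Otherwise, use (13) for the upper bound and $F\ge0$ for the lower bound. We obtain
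$$\big|\mathbb EF(M\vee Z_u)-\mathbb EF(M)\big|\le CK\Phi\,\mathbb EF(M)+2\delta'.$$
Here $2\delta'\le\delta/4$, and $M\vee Z_u$ is the view when everybody reports. For small $c$, this shows that $Q_u$ and $Q$ are $(\varepsilon/2,\delta/3)$-indistinguishable. Since $1+e^{1/2}<3$, passing through $Q$ shows that $Q_u$ and $Q_v$ are $(\varepsilon,\delta)$-indistinguishable. ∎

### 6.5 Proof of Theorem 5.5(b)

Let all data equal $1$, and let $I_y$ indicate that user $y$ uploads $0$. Given the counts, the $I_y$ are independent. Their mean is $\zeta=1/(1+K)$ at occupied nodes and $1-\zeta$ at empty nodes.

Choose $u$ and $\theta\in[0,1]^V$ such that
$$\|\theta\|_2^2\le\log(1/\delta),\qquad p_u\cdot\theta\ge c\Phi,\qquad p_i(y)\le\tfrac12\ \text{ whenever } i\ne u,\ \theta_y>0 .$$
If all entries of $P^t$ are at most $1/2$, rescale a maximizer in the definition of $\Phi$. Otherwise some $p_u(y)>1/2$, and $\theta=e_y$ works because $\Phi\le1$ and $\lambda(y)=1$.

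Choose also a user $v$ for whom $p_v\cdot\theta$ is at most its average over users. Then $p_v\cdot\theta\le\|\theta\|_1/n\le\sqrt{\ell/n}\le\varepsilon$. Our test statistic is $Z=\exp(\sum_y\theta_yI_y)$.

**Second moment.** Under $Q_u$, all nodes of a set $Y$ are empty with probability
$$\prod_{i\ne u}\big(1-p_i(Y)\big)\le\prod_{y\in Y}\Pr[N_y=0].$$
Each conditional expectation $\mathbb E[e^{2\theta_yI_y}\mid N]$ is affine in $\mathbf 1\{N_y=0\}$ with nonnegative coefficients. Expanding their product gives $\mathbb E_{Q_u}Z^2\le\prod_y\mathbb E_{Q_u}e^{2\theta_yI_y}$. By Hoeffding's lemma and Jensen's inequality,
$$\mathbb E_{Q_u}Z^2\le e^{\|\theta\|_2^2/2}(\mathbb E_{Q_u}Z)^2 .$$
So Lemma 5.2 applies.

**First moment.** The conditional expectation $\mathbb E[Z\mid N]$ is proportional to $\prod_y(1-w_y)^{\mathbf 1\{N_y>0\}}$, where
$$w_y=\frac{(1-2\zeta)(e^{\theta_y}-1)}{1+(1-\zeta)(e^{\theta_y}-1)}\in\Big[\frac{\theta_y}4,\ 1-e^{-\theta_y}\Big].$$
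Let $\widetilde{\Pr}_u$ be the law of the positions of all reports other than $u$, reweighted by this product. Adding report $u$ multiplies the product by $1-w_y$ if it lands on an empty node $y$, and leaves it unchanged otherwise. Hence
$$\frac{\mathbb E_QZ}{\mathbb E_{Q_u}Z}=1-\sum_yp_u(y)\,w_y\,\widetilde{\Pr}_u[N_y=0]. \tag{14}$$

Moving one report changes the product by a factor of at most $e$. So under $\widetilde{\Pr}_u$, given all other positions, report $i$ avoids $y$ with probability at least
$$\frac{1-p_i(y)}{1-p_i(y)+e\,p_i(y)}\ge\big(1-p_i(y)\big)^e .$$
By the chain rule, $\widetilde{\Pr}_u[N_y=0]\ge4^{-e}$ whenever $\theta_y>0$. Thus (14) is at most $1-c\Phi$.

The same identity for $v$, with $w_y\le\theta_y$, gives $\mathbb E_QZ/\mathbb E_{Q_v}Z\ge1-\varepsilon$. Lemma 5.2 now yields $1-\varepsilon\le(1+8\varepsilon)(1-c\Phi)$, and so $\Phi\le C\varepsilon$. ∎

## 7 Conclusion

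Network shuffling can hide an abstainer well before its walks have mixed, and its two reporting protocols do so for different reasons. Under $\mathcal A_{all}$, the deficit must be passed from report to report across the graph, at a cost given by an effective resistance. Under $\mathcal A_{single}$, a nearby collision absorbs it.

Several questions remain. We have not optimized the constants or the dependence on $\varepsilon_0$. For nonsymmetric walks, Theorem 5.3 leaves a factor $\ell$ in the local term, and our only guarantee for $\mathcal A_{single}$ is the one it inherits from $\mathcal A_{all}$ by post-processing. Our guarantees also rely on the threat model of Section 3, since an observer of the first round sees directly who sends nothing. Hiding participation from such an observer would require cover traffic, as in the onion routing protocols of [1].
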